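# A short proof of a corrected strong convergence theorem for fixed point, variational inequality, and equilibrium problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Yao, Liou, Zhu, Lo and Wu proposed an anchored extragradient algorithm for a common solution of a nonexpansive fixed point problem, a monotone Lipschitz variational inequality, and a monotone equilibrium problem in a Hilbert space. Their theorem says that, under certain parameter conditions, the iterates converge strongly to the common solution nearest the anchor exactly when $\|x_{n+1}-x_n\|\to0$. Its proof tacitly treats the step sizes $\lambda_n$ and $r_n$ as bounded away from zero, and we show that the statement is false if they are not restricted from below. We prove it under the weaker restriction $\alpha_n=o(\min\{\lambda_n,r_n\}^2)$, where $\alpha_n$ is the weight of the anchor, and show that $o$ cannot be replaced by $O$. The proof consists of one inequality and one contradiction. It needs no preliminary bound on the iterates, and its only lemma is Minty's, which is proved here.

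**MSC:** 47H05; 47H09; 47J25

**Keywords:** Halpern iteration; extragradient method; equilibrium problem; variational inequality; nonexpansive mapping

## 1 Introduction

Equilibrium problems, in the sense of Blum and Oettli [1], include both variational inequalities and fixed point problems. Combettes and Hirstoaga [2] studied iterative methods for them in Hilbert spaces, and many later algorithms seek a point that solves one problem of each of the three kinds. This paper simplifies the convergence proof for one such algorithm.

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $H$, and $P_C$ is the metric projection onto $C$. A mapping $A:C\to H$ is *monotone* if $\langle Ax-Ay,x-y\rangle\ge0$ for all $x,y\in C$. A mapping $S:C\to C$ is *nonexpansive* if it is $1$-Lipschitz. For such mappings and a bifunction $F:C\times C\to\mathbf R$, write

$$
\begin{aligned}
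\mathrm{Fix}(S)&=\{x\in C: Sx=x\},\\
\mathrm{VI}(A,C)&=\{x\in C:\langle Ax,y-x\rangle\ge0\ \ \forall y\in C\},\\
\mathrm{EP}(F)&=\{x\in C: F(x,y)\ge0\ \ \forall y\in C\},
\end{aligned}
$$

and let $\Omega$ be the intersection of these three sets.

Two classical methods underlie the algorithm: Halpern's iteration $x_{n+1}=\alpha_nu+(1-\alpha_n)Sx_n$ with anchor $u$ [3], and Korpelevich's extragradient iteration [4],

$$y_n=P_C(x_n-\lambda Ax_n),\qquad x_{n+1}=P_C(x_n-\lambda Ay_n).$$

Nadezhkina and Takahashi [5] adapted the latter to obtain weak convergence to a point of $\mathrm{Fix}(S)\cap\mathrm{VI}(A,C)$, and Zeng and Yao [6] added an anchor for the sake of strong convergence. Takahashi and Takahashi [7] treated $\mathrm{Fix}(S)\cap\mathrm{EP}(F)$. Yao, Liou, Zhu, Lo and Wu [8] combined these schemes into Algorithm 3.1 below and made the following assertion. The standard conditions (H1)-(H4) are recalled in Section 2.

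**Statement 1.1** ([8, Theorem 3.2]) *Suppose that $F$ satisfies* (H1)-(H4)*, $A$ is monotone and $k$-Lipschitz, $S$ is nonexpansive, and $\Omega\ne\emptyset$. If $\sup_n\lambda_nk<1$, $\alpha_n\to0$, $\sum\alpha_n=\infty$ and $\limsup\beta_n<1$, then the sequences of Algorithm 3.1 converge strongly to $P_\Omega u$ if and only if $\|x_{n+1}-x_n\|\to0$.*

As printed, this is false (Example 3.4). The proof in [8] shows that $x_n-u_n\to0$ and $u_n-y_n\to0$, and then uses these limits after division by $r_n$ and $\lambda_n$. The natural repair is to assume $\liminf r_n>0$ and $\liminf\lambda_n>0$. We prove the full conclusion under the weaker assumption that $\alpha_n/r_n^2\to0$ and $\alpha_n/\lambda_n^2\to0$.

The argument in [8], which is the only one we know for this theorem, proceeds in stages. It bounds the iterates and proves in turn that four residuals vanish. It then identifies weak cluster points by three different methods, which involve the maximal monotonicity of $A$ plus the normal cone of $C$, and Opial's property. Finally it estimates $\limsup\langle u-P_\Omega u,x_n-P_\Omega u\rangle$ and invokes a recursion lemma. The shortest treatments we know of related algorithms go through the following theorem.

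**Theorem 1.2** ([9]; see [10, Theorem 5.3]) *Let $T_n:C\to C$ be quasinonexpansive mappings whose set $K$ of common fixed points is nonempty. Suppose that:*

(i) *$T_nv_n-v_n\to0$ whenever $\{v_n\}\subset C$ is bounded and $\|v_n-q\|-\|T_nv_n-q\|\to0$ for some $q\in K$;*

(ii) *if $T_nv_n-v_n\to0$, then every weak cluster point of $\{v_n\}$ lies in $K$.*

*If $u,x_0\in C$, $\alpha_n\in(0,1]$, $\alpha_n\to0$ and $\sum\alpha_n=\infty$, then the iteration $x_{n+1}=\alpha_nu+(1-\alpha_n)T_nx_n$ converges strongly to $P_Ku$.*

Khatibzadeh and Mohebbi [11, Theorem 2.3] give a compact proof of a version in Hadamard spaces, and [12] contains a recent finite-dimensional relative. The proof in [11] also begins by bounding the iterates, and it rests on a subsequence lemma of the type found in [13, 14]. Moreover, Theorem 1.2 does not cover our setting: condition (i) fails for the mappings behind Algorithm 3.1 when $C=H=\mathbf R$, $F=0$, $A=0$, $S=-I$ and $\beta_n\to0$.

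We use none of these results. Instead we expand $\|x_{n+1}-P_\Omega u\|^2$ exactly, and collect the distance from $x_{n+1}$ to the anchor and all the residuals in a single error term $t_n$. If $t_n\ge\varepsilon>0$ along a subsequence, this fact alone makes the subsequence bounded, makes its residuals small, and keeps it uniformly closer to $u$ than $P_\Omega u$ is. When $x_{n+1}-x_n\to0$, Minty's lemma shows that this is impossible. The boundedness stage, the separate residual estimates and the inner product estimate are thus all removed.

The ingredients have earlier sources, and our contribution is to combine them in this way. Estimate (3.2) is essentially Korpelevich's [4], with the equilibrium step included. Comparing distances to the anchor is customary in Hadamard spaces, as in [11]. Placing a residual divided by $\alpha_n$ in the error term is a device that we recall from work on split fixed point problems, in particular that of Wang and Xu [15]. Lemma 2.1 is Minty's argument [16] in the bifunction form of [1], and its use for $I-S$ goes back to Browder [17]. The last lines of the proof are the usual argument behind the recursion lemma in [18].

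## 2 Preliminaries

We use the following basic facts. Bounded sequences in $H$ have weakly convergent subsequences. Closed convex sets are weakly closed, so lower semicontinuous convex functions on $C$ are weakly lower semicontinuous. The projection satisfies

$$\langle x-P_Cx,\,P_Cx-y\rangle\ge0,\qquad x\in H,\ y\in C.\tag{2.1}$$

If $m=\sum_is_iv_i$ is a finite sum with $\sum_is_i=1$, then

$$\|m-p\|^2=\sum_is_i\bigl(\|v_i-p\|^2-\|v_i-m\|^2\bigr),\qquad p\in H.\tag{2.2}$$

Indeed, the $i$th bracket equals $\|m-p\|^2+2\langle v_i-m,m-p\rangle$, and $\sum_is_i(v_i-m)=0$.

The conditions on a bifunction $G:C\times C\to\mathbf R$ are that, for all $x,y,z\in C$:

(H1) $G(x,x)=0$;

(H2) $G(x,y)+G(y,x)\le0$;

(H3) $\limsup_{t\downarrow0}G(tz+(1-t)x,y)\le G(x,y)$;

(H4) $G(x,\cdot)$ is convex and lower semicontinuous.

If $B:C\to H$ is monotone and Lipschitz, then $G_B(x,y)=\langle Bx,y-x\rangle$ satisfies (H1)-(H4), and $\mathrm{EP}(G_B)=\mathrm{VI}(B,C)$. For a nonexpansive $S:C\to C$, the mapping $I-S$ is monotone and Lipschitz, and testing with $y=Sx$ shows that $\mathrm{VI}(I-S,C)=\mathrm{Fix}(S)$. Hence

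$$\Omega=\mathrm{EP}(F)\cap\mathrm{EP}(G_A)\cap\mathrm{EP}(G_{I-S}),\tag{2.3}$$

so one lemma serves for all three problems.

**Lemma 2.1** *Let $G$ satisfy* (H1)-(H4)*. Then $\mathrm{EP}(G)$ is closed and convex. Moreover, if $v_n\in C$, $v_n\rightharpoonup w$, $\|e_n\|\to0$ and*

$$G(v_n,y)\ge\langle e_n,y-v_n\rangle\qquad\forall y\in C,\tag{2.4}$$

*then $w\in\mathrm{EP}(G)$.*

*Proof* The set $M=\{x\in C:G(y,x)\le0\ \forall y\in C\}$ is closed and convex by (H4), and it contains $\mathrm{EP}(G)$ by (H2). Conversely, let $x\in M$, $y\in C$ and $x_t=ty+(1-t)x$ with $0<t<1$. Then

$$0=G(x_t,x_t)\le tG(x_t,y)+(1-t)G(x_t,x)\le tG(x_t,y),$$

so $G(x,y)\ge0$ by (H3). Thus $M=\mathrm{EP}(G)$. For the second assertion, $w\in C$, and (H4), (H2) and (2.4) give

$$G(y,w)\le\liminf_n G(y,v_n)\le\lim_n\langle e_n,v_n-y\rangle=0\qquad\forall y\in C.$$

Hence $w\in M$. □

## 3 Main results

**Algorithm 3.1** ([8]) Take $u,x_0\in C$ and parameters $\alpha_n\in(0,1)$, $\beta_n\in[0,1)$ and $\lambda_n,r_n>0$. Put $\gamma_n=1-\alpha_n-\beta_n$. Given $x_n$, determine $u_n,y_n,z_n\in C$ and $x_{n+1}$ by

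$$
\begin{cases}
F(u_n,y)+\frac1{r_n}\langle y-u_n,u_n-x_n\rangle\ge0\quad\forall y\in C,\\
y_n=P_C(u_n-\lambda_nAu_n),\qquad z_n=P_C(u_n-\lambda_nAy_n),\\
x_{n+1}=\alpha_nu+\beta_nx_n+\gamma_nSz_n.
\end{cases}\tag{3.1}
$$

Under (H1)-(H4), the first line has a unique solution $u_n\in C$ for every $x_n\in H$ [1, 2]. This fact only ensures that the algorithm can be run. The proof below does not use it, and applies to any sequences satisfying (3.1).

**Theorem 3.2** *Suppose that $F$ satisfies* (H1)-(H4)*, $A:C\to H$ is monotone and $k$-Lipschitz, $S:C\to C$ is nonexpansive, and $\Omega\neq\emptyset$. Assume that:*

(a) *$\lambda_nk\le1-\delta$ for all $n$ and some $\delta\in(0,1)$;*

(b) *$\alpha_n\to0$ and $\sum_n\alpha_n=\infty$;*

(c) *$\limsup_n\beta_n<1$;*

(d) *$\alpha_n/\lambda_n^2\to0$ and $\alpha_n/r_n^2\to0$ (this follows from* (b) *if $\liminf\lambda_n>0$ and $\liminf r_n>0$).*

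*Then $\{x_n\}$, $\{u_n\}$ and $\{y_n\}$ in* (3.1) *converge strongly to $P_\Omega u$ if and only if $\|x_{n+1}-x_n\|\to0$.*

*Proof* Convergence implies $x_{n+1}-x_n\to0$, so assume this limit. By (2.3) and Lemma 2.1, $\Omega$ is closed and convex. Put $p=P_\Omega u$. By (b) and (c), we may discard finitely many indices and assume $\inf\gamma_n>0$.

*The inequality.* The first line of (3.1) with (H2), and then (2.1) twice, give

$$
\begin{aligned}
\langle x_n-u_n,u_n-p\rangle&\ge-r_nF(u_n,p)\ge0,\\
\langle u_n-y_n,y_n-z_n\rangle&\ge\lambda_n\langle Au_n,y_n-z_n\rangle,\\
\langle u_n-z_n,z_n-p\rangle&\ge\lambda_n\langle Ay_n,z_n-p\rangle\ge\lambda_n\langle Ay_n,z_n-y_n\rangle,
\end{aligned}
$$

where the last step uses $\langle Ay_n,y_n-p\rangle\ge\langle Ap,y_n-p\rangle\ge0$. Let $\sigma_n$ be the sum of the three left-hand sides, and let

$$d_n=\|x_n-u_n\|^2+\|u_n-y_n\|^2+\|y_n-z_n\|^2.$$

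Adding and using (a), we get $2\sigma_n\ge-2\lambda_nk\|u_n-y_n\|\|y_n-z_n\|\ge-(1-\delta)d_n$. Squaring $x_n-p=(x_n-u_n)+(u_n-y_n)+(y_n-z_n)+(z_n-p)$ therefore yields

$$\|x_n-p\|^2=d_n+2\sigma_n+\|z_n-p\|^2\ge\delta d_n+\|Sz_n-p\|^2.\tag{3.2}$$

Apply (2.2) with $m=x_{n+1}$, use (3.2), and drop the term $-\beta_n\|x_n-x_{n+1}\|^2$. The result is

$$\|x_{n+1}-p\|^2\le(1-\alpha_n)\|x_n-p\|^2+\alpha_nt_n,\tag{3.3}$$

where

$$t_n=\|u-p\|^2-\|u-x_{n+1}\|^2-\frac{\gamma_n}{\alpha_n}\bigl(\delta d_n+\|Sz_n-x_{n+1}\|^2\bigr).$$

*The contradiction.* Fix $\varepsilon>0$, and suppose that $t_n\ge\varepsilon$ along a subsequence. Along it, by the definition of $t_n$,

$$\|u-x_{n+1}\|^2\le\|u-p\|^2-\varepsilon\qquad\text{and}\qquad d_n+\|Sz_n-x_{n+1}\|^2=O(\alpha_n).\tag{3.4}$$

We may thus pass to a further subsequence along which $x_{n+1}\rightharpoonup w$, where $\|u-w\|<\|u-p\|$. In the list

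$$Sz_n,\quad x_{n+1},\quad x_n,\quad u_n,\quad y_n,\quad z_n,$$

the distance between neighbors tends to zero along this subsequence. So all six converge weakly to $w$, and $z_n-Sz_n\to0$. Now (2.4) holds for each row of the following table.

| $G$ | $v_n$ | $e_n$ | Reason |
|---|---|---|---|
| $F$ | $u_n$ | $(x_n-u_n)/r_n$ | first line of (3.1) |
| $G_A$ | $y_n$ | $(u_n-y_n)/\lambda_n+Ay_n-Au_n$ | (2.1) with $x=u_n-\lambda_nAu_n$ |
| $G_{I-S}$ | $z_n$ | $z_n-Sz_n$ | definition of $G_{I-S}$ |

In the first two rows, $\|e_n\|$ is at most $\sqrt{d_n}/r_n$ and $2\sqrt{d_n}/\lambda_n$ respectively, and these bounds tend to zero by (3.4) and (d). Lemma 2.1 and (2.3) give $w\in\Omega$. This is impossible, because $p$ is the point of $\Omega$ nearest to $u$.

Hence $t_n<\varepsilon$ for all $n$ from some index $N$ on, and induction in (3.3) gives

$$\|x_{n+1}-p\|^2\le\varepsilon+\|x_N-p\|^2\prod_{j=N}^n(1-\alpha_j),\qquad n\ge N.$$

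The product tends to zero by (b), and $\varepsilon$ is arbitrary, so $x_n\to p$. Then $d_n\to0$ by (3.2), so $u_n\to p$ and $y_n\to p$. □

**Remark 3.3** Condition (d) was used only to make $e_n\to0$ in the first two rows of the table. It can therefore be replaced by the two limits $(x_n-u_n)/r_n\to0$ and $(u_n-y_n)/\lambda_n\to0$ on which the argument in [8] relies.

The next example shows that Statement 1.1 does need a correction.

**Example 3.4** Let $C=H$, $S=I$, $u\ne0$, $x_0=u/2$ and $\alpha_n=\beta_n=1/(n+7)$. Put $\theta_n=\alpha_n/\gamma_n=1/(n+5)$. In each of the three cases below, the hypotheses of Statement 1.1 hold with $k=1$ and $\lambda_n<1/2$, and we have $\Omega=\{0\}$ and $z_n=(1-\theta_n)x_n$. Consequently

$$x_{n+1}=\alpha_nu+(1-2\alpha_n)x_n,$$

so $x_n=u/2$ for every $n$. Thus $x_{n+1}-x_n=0$, but $x_n\not\to P_\Omega u=0$.

(i) Take $H=\mathbf R$, $F=0$, $r_n=1$, $Ax=x$, and $\lambda_n\in(0,1/2)$ with $\lambda_n(1-\lambda_n)=\theta_n$. Then $u_n=x_n$ and $z_n=x_n-\lambda_n(1-\lambda_n)x_n$.

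(ii) Take $H=\mathbf R$, $A=0$, $\lambda_n=1/4$, $F(x,y)=x(y-x)$ and $r_n=\theta_n/(1-\theta_n)$. Then $z_n=u_n=x_n/(1+r_n)$.

(iii) Take for $H$ the complex plane, viewed as a real Hilbert space, with $Ax=ix$, $F(x,y)=\langle-ix,y-x\rangle$, $\lambda_n=\sqrt{\theta_n}$ and $r_n=\lambda_n/(1-\theta_n)$. Then $x_n=(1-ir_n)u_n$ and $z_n=(1-\lambda_n^2-i\lambda_n)u_n=(1-\theta_n)x_n$.

Cases (i) and (ii) show that neither half of (d) can be deleted. In case (iii) we have $\alpha_n\le\lambda_n^2\le r_n^2$, so (d) cannot be weakened to boundedness of the two ratios.

## 4 Applications

The term dropped in (3.3) can take the place of the hypothesis $\|x_{n+1}-x_n\|\to0$. For Halpern's iteration with a fixed averaged mapping, convergence under (b) alone is due to Chidume and Chidume [19] and Suzuki [20].

**Theorem 4.1** *In addition to the assumptions of Theorem 3.2, suppose that $\beta_n>0$ and $\alpha_n/\beta_n\to0$. Then $\{x_n\}$, $\{u_n\}$ and $\{y_n\}$ converge strongly to $P_\Omega u$.*

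*Proof* Keep the dropped term, so that (3.3) holds with $t_n$ decreased by $(\beta_n/\alpha_n)\|x_{n+1}-x_n\|^2$. Along a subsequence on which this new $t_n$ is at least $\varepsilon$, we have (3.4) and also

$$\|x_{n+1}-x_n\|^2\le\frac{\alpha_n}{\beta_n}\|u-p\|^2\to0.$$

The proof of Theorem 3.2 used $x_{n+1}-x_n\to0$ only along that subsequence. □

Next we omit the equilibrium problem. With $\beta_n=0$ and $u=x_0$, the resulting scheme is that of Zeng and Yao [6].

**Theorem 4.2** *Let $A$ and $S$ be as in Theorem 3.2, with $K=\mathrm{Fix}(S)\cap\mathrm{VI}(A,C)\ne\emptyset$. Take $u$, $x_0$, $\alpha_n$, $\beta_n$ and $\lambda_n$ as in Algorithm 3.1, and assume* (a)-(c)*, $\alpha_n+\beta_n\le1$ and $\alpha_n/\lambda_n^2\to0$. Define*

$$
\begin{cases}
y_n=P_C(x_n-\lambda_nAx_n),\\
x_{n+1}=\alpha_nu+\beta_nx_n+\gamma_nSP_C(x_n-\lambda_nAy_n).
\end{cases}\tag{4.1}
$$

*Then $\{x_n\}$ and $\{y_n\}$ converge strongly to $P_Ku$ if and only if $\|x_{n+1}-x_n\|\to0$.*

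*Proof* The iterates stay in $C$, so (3.1) holds with $F=0$, $r_n=1$ and $u_n=x_n$. Apply Theorem 3.2. □

Finally, a mapping $T:C\to H$ is *$\kappa$-strictly pseudocontractive*, where $0\le\kappa<1$, if

$$\|Tx-Ty\|^2\le\|x-y\|^2+\kappa\|(I-T)x-(I-T)y\|^2\qquad\forall x,y\in C.$$

**Theorem 4.3** *Let $F$ and $S$ be as in Theorem 3.2, let $T:C\to H$ be $\kappa$-strictly pseudocontractive, and suppose that $K=\mathrm{Fix}(S)\cap\mathrm{Fix}(T)\cap\mathrm{EP}(F)\ne\emptyset$. Run Algorithm 3.1 with $A=I-T$, and assume* (a)-(d) *with $k=2/(1-\kappa)$. Then $\{x_n\}$, $\{u_n\}$ and $\{y_n\}$ converge strongly to $P_Ku$ if and only if $\|x_{n+1}-x_n\|\to0$.*

*Proof* Expanding the defining inequality gives $\|Ax-Ay\|^2\le k\langle Ax-Ay,x-y\rangle$, so $A$ is monotone and $k$-Lipschitz. Clearly $\mathrm{Fix}(T)\subset\mathrm{VI}(A,C)$. Conversely, if $w\in\mathrm{VI}(A,C)$ and $q\in K$, then $Aq=0$, so $\|Aw\|^2\le k\langle Aw,w-q\rangle\le0$ and $w\in\mathrm{Fix}(T)$. Thus $K=\Omega$, and Theorem 3.2 applies. □
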